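\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\DDSM}{\mathrm{DDSM}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Vanilla Score Matching Can Be Optimal Among All Polynomial-Time Estimators: A Computational Phase Transition in Parameter Estimation}
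\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For energy-based models with separated modes, vanilla score matching is cheap but inefficient, while diffusion-based denoising score matching is as accurate as maximum likelihood. We ask whether this accuracy can be reached in polynomial time. We study the $d$-dimensional tilted double-well model, whose energy is an explicit quartic polynomial with one unknown scalar, and find a sharp threshold in the interaction strength. Below the threshold, the maximum likelihood estimator can be approximated in polynomial time. Above it, under a standard cryptographic assumption, there are instances on which every polynomial-time estimator has a mean squared error of order at least $d$ times that of the diffusion-based estimator, for all polynomial sample sizes $n\geqslant d$. On these instances, vanilla score matching is optimal among polynomial-time estimators up to a constant factor, and the factor tends to one as the wells separate. For Ising models with unrestricted interactions the gap is superpolynomial.
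\end{abstract}

\section{Introduction}\label{sec:intro}

Score matching (SM) fits an unnormalized model through the gradient of its log-density, so the normalizing constant is never needed \citep{Hyv}. This gradient is nearly blind to the relative mass of well-separated modes \citep{Zha}. As a result, the score matching estimator (SME) can be far less efficient than the maximum likelihood estimator \citep[MLE;][]{KHR}. Matching the scores of noised data along a diffusion removes this defect. The resulting diffusion-based denoising score matching estimator (DDSME) is asymptotically efficient \citep{Che}. For the weight of a two-component Gaussian mixture, \citet{LKL} proved an error bound for the DDSME that does not deteriorate with the separation.

For such a mixture, however, the MLE is easy to compute. The case for score-based estimators rests on models with an intractable normalizing constant. \citet{LKL} therefore also simulate a tilted double-well model in the plane, where the DDSME turns out to be as accurate as the MLE. They expect its Monte Carlo approximations to stay feasible in dimensions where the MLE does not.

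Known hardness results do not settle this expectation. They concern evaluating the likelihood \citep{Pab} or recovering a parameter from sufficient statistics alone \citep{BGS,Mon}. An estimator has more than that: it holds exact samples, which are themselves hard to produce, and it may use them in any way. This leaves two questions.

\medskip\noindent
\textbf{Question 1:} Given an explicit energy and i.i.d.\ data, when can a polynomial-time estimator match the MLE?

\medskip\noindent
\textbf{Question 2:} When none can, how much can be gained over the vanilla SME in polynomial time?

\medskip
We answer both questions for the tilted double-well model in $\R^d$, in the worst case over instances of a given interaction strength. The obstruction is as follows. The observed log-odds of a mode are the sum of two terms, one from the unknown parameter and one from the volume of the mode. An efficient estimator has to subtract the second term. We construct energies in which a mode consists of all valid zero-knowledge proofs of a certain statement. The energy determines the number of these proofs, but neither its coefficients nor polynomially many samples reveal that number to a polynomial-time observer. To this observer, the model appears to have an unknown nuisance parameter.

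\paragraph{Our contributions.}
Let $\mu$ be the location of the wells and $\beta_c(\mu)$ the reciprocal of the variance of a single double well.
\begin{enumerate}
\item If the interaction strength is below $\beta_c(\mu)$, the MLE can be approximated in polynomial time on every instance (Theorem~\ref{thm:easy}).
\item Arbitrarily close above $\beta_c(\mu)$, there are instances on which the MLE and the DDSME have mean squared error $O(1/(dn))$, while every polynomial-time estimator has error $\Omega(1/(n+d))$ (Theorem~\ref{thm:hard}). This assumes that the decisional Diffie--Hellman problem is hard in pairing groups. A gap of order $d$ is the largest possible in this model.
\item The vanilla SME attains this lower bound up to a factor that tends to one as $\mu\to\infty$ (Corollary~\ref{cor:optimal}).
\item There are one-parameter Ising models in which the MLE has error $O(1/n)$, but no polynomial-time estimator is consistent and no energy-based model can be fitted accurately in polynomial time (Corollary~\ref{cor:ising}).
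\end{enumerate}

\paragraph{Further related work.}
\citet{Pab} showed that the SME is within a polynomial factor of the MLE for polynomial energies. Our results show that a polynomial loss is unavoidable for any feasible method. \citet{QR} and \citet{Den} explain how noise restores sensitivity to mixture weights. \citet{KLV} show that vanilla scores suffice for generating samples from a mixture of a few well-behaved modes if the sampler starts at the data.

Several other tasks are known to stay hard when samples are available. \citet{BMV} embed circuits in Markov random fields to show that models with hidden nodes are hard to distinguish. \citet{Bez} prove hardness of identity testing, in a regime where learning the model needs superpolynomially many samples. Closest in spirit, \citet{RV} use cryptography to obtain a phase transition for generating new samples from an Ising model. Our problem has no hidden variables, only one unknown scalar, and large Fisher information. We know of no earlier result that, for an explicitly given energy, separates the Cram\'er--Rao bound from the accuracy of all polynomial-time estimators with access to the sample.

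The proof borrows two constructions. The equations behind Lemma~\ref{lem:set} are an instance of the proof system of \citet{GS}, which builds on \citet{GOS}. What we add is an exact count of the accepted proofs, and its use to hide a normalizing constant. The idea of using the two phases of a spin system as a logical bit comes from \citet{Sly}; mean-field blocks are used in this way by \citet{GKK}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the model and the estimators. Section~\ref{sec:main} treats weak interactions, develops the lower bound, and applies it to strong interactions. Section~\ref{sec:discussion} discusses the scope of the results. Supporting lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[k]:=\{1,\ldots,k\}$. For a symmetric matrix $J$, we set $\|J\|:=\max_i\sum_j|J_{ij}|$. This bounds the spectral norms of both $J$ and $(|J_{ij}|)_{ij}$. The positive constants $c,C$ depend only on the fixed numbers $\mu$ and $\beta$ and may change from line to line.

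Our hard instances are indexed by an integer $\lambda$, and $o(1)$ refers to $\lambda\to\infty$ unless stated otherwise. A quantity is \emph{negligible} if it is $O(\lambda^{-r})$ for every $r$. Two sequences of random variables are \emph{indistinguishable} if every sequence of randomized circuits of size polynomial in $\lambda$ accepts them with probabilities that differ negligibly.

Algorithms read real numbers to polynomially many digits, and $\mu$ and $\beta$ are taken to be rational. We describe our rejection samplers in exact arithmetic. Running them with polynomially many digits changes the law of the rounded output by an exponentially small amount in total variation.

\subsection{Statistical model}

Fix $\mu\geqslant0$ and let $W(x):=(x^2-\mu^2)^2/4$. An \emph{instance} consists of a symmetric matrix $J\in\R^{d\times d}$ with zero diagonal, a field $b\in[-1,1]^d$, a unit vector $v\in\R^d$ and a compact interval $\Theta\subseteq[-1,1]$. It defines the laws $\Prob_\vartheta$ with densities $f_\vartheta\propto\exp(-U_\vartheta)$, where
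\begin{equation}\label{eq:dw}
U_\vartheta(x):=\sum_{i=1}^dW(x_i)-\frac12x^\top Jx-b^\top x-\vartheta\,v^\top x,\qquad\vartheta\in\Theta.\tag{$\mathtt{DW}$}
\end{equation}
The instance is known, and we estimate the tilt $\vartheta_0$ from $n$ independent observations $X^{(1)},\ldots,X^{(n)}\sim\Prob_{\vartheta_0}$. For $d=2$ and $b=0$, this is the model of \citet{LKL} with equal well locations. We call $\|J\|$ the \emph{interaction strength}. The Fisher information is $\I(\vartheta)=\Var_\vartheta[v^\top X]$.

The threshold is defined through a single well. Let
\[
\psi(h):=\log\int_\R e^{hx-W(x)}\,dx,\qquad\nu_h(dx):=e^{hx-W(x)-\psi(h)}\,dx,\qquad\beta_c:=\frac1{\psi''(0)}.
\]
We use the Griffiths--Hurst--Sherman inequality in the form proved by \citet{EMN}: since $W$ is even, tends to infinity and has a convex derivative on $[0,\infty)$,
\begin{equation}\label{eq:ghs}
\psi'''(h)\leqslant0\qquad\text{for all }h\geqslant0.
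\end{equation}
As $\psi$ is even, it follows that $0<\psi''\leqslant1/\beta_c$ on $\R$.

\subsection{Estimators}

The MLE, SME and DDSME minimize over $\Theta$ the sample averages of the contrasts
\begin{align*}
m_{\ML}(\vartheta,x)&:=-\log f_\vartheta(x),\\
m_{\SM}(\vartheta,x)&:=\|\nabla\log f_\vartheta(x)\|_2^2+2\operatorname{div}\nabla\log f_\vartheta(x),\\
m_{\DDSM}(\vartheta,x)&:=\int_0^T\E\Big[\|\nabla\log f_{\vartheta,t}(X_t)\|_2^2+\frac2{\sigma_t}\langle\nabla\log f_{\vartheta,t}(X_t),Z\rangle\Bigm|X_0=x\Big]dt.
\end{align*}
Here $\sigma_t^2:=1-e^{-2t}$, $X_t:=e^{-t}X_0+\sigma_tZ$ with $Z$ standard Gaussian, and $f_{\vartheta,t}$ is the density of $X_t$ when $X_0\sim\Prob_\vartheta$. We use the likelihood identity \citep[see][]{Che}
\begin{equation}\label{eq:identity}
m_{\DDSM}(\vartheta,x)=m_{\ML}(\vartheta,x)+\E[\log f_{\vartheta,T}(X_T)\mid X_0=x]-dT.
\end{equation}
It holds because, by Stein's lemma and the Fokker--Planck equation, the integrand in $m_{\DDSM}$ equals $\partial_t\E[\log f_{\vartheta,t}(X_t)\mid X_0=x]-d$.

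\begin{definition}[Polynomial-time estimator]
A polynomial-time estimator is a randomized algorithm that receives the instance and the data and returns a real number in time polynomial in $d$ and $n$. Our lower bounds also cover circuits of polynomial size.
\end{definition}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The lower bounds rest on one computational assumption. The upper bounds do not use it.

\begin{assumption}[Symmetric external Diffie--Hellman, SXDH]\label{ass}
A randomized algorithm, running in time polynomial in $\lambda$, produces a prime $q>2^{\lambda+1}$, groups $\G_1,\G_2,\G_3$ of order $q$, generators $g_1\in\G_1$ and $g_2\in\G_2$, and a bilinear map $\mathsf e:\G_1\times\G_2\to\G_3$ with $\mathsf e(g_1,g_2)\neq1$, such that the following holds.
\begin{enumerate}
\item Group elements have unique encodings, of a length that depends only on $\lambda$. Membership, the group operations and $\mathsf e$ are computable in polynomial time.
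\item Let $\alpha,\zeta$ be uniform on $\F_q$ and $\delta$ be uniform on $\F_q\setminus\{0\}$, all independent. For each $i\in\{1,2\}$, the triples $(g_i^\alpha,g_i^\zeta,g_i^{\alpha\zeta})$ and $(g_i^\alpha,g_i^\zeta,g_i^{\alpha\zeta+\delta})$, each given with the description of the groups, are indistinguishable.
\end{enumerate}
\end{assumption}

\begin{remark}[Discussion of the assumption]
SXDH is a standard assumption for elliptic curves with asymmetric pairings \citep{GS}. Some assumption of this kind is needed. Our hard instances can be generated efficiently together with the parameter and the data. If one-way functions did not exist, the posterior of the parameter could be sampled efficiently for infinitely many $\lambda$ \citep{IL}, and a posterior draw has only twice the Bayes risk.
\end{remark}

\subsection{The tractability of weak interactions}

We begin with two bounds that hold for every interaction strength. The first is proved in Appendix~\ref{app:moments}.

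\begin{lemma}[Moment bound]\label{lem:moments}
Let $X$ have density proportional to $\exp(-\sum_iW(x_i)+\frac12x^\top Ax+g^\top x)$, where $A$ is symmetric and may have a nonzero diagonal. Then $\max_i(\E X_i^4)^{1/2}\leqslant\mu^2+\|A\|+\|g\|_\infty+1$.
\end{lemma}

\begin{proposition}[Error bound for SME]\label{prop:sme}
Let $\|J\|\leqslant\beta$ and $K:=2\mu^2+4\beta+9$. The SME is a polynomial-time estimator, and for all $n\geqslant1$ and $\vartheta_0\in\Theta$,
\[
\E(\hat\vartheta_{\SM}-\vartheta_0)^2\leqslant\frac Kn\qquad\text{and}\qquad\frac1K\leqslant\I(\vartheta_0)\leqslant Kd.
\]
\end{proposition}

\begin{proof}
The contrast is quadratic in $\vartheta$, and the SME is the projection of $n^{-1}\sum_lv^\top\nabla U_0(X^{(l)})$ onto $\Theta$. Let $D:=v^\top\nabla U_{\vartheta_0}(X)=v^\top\nabla U_0(X)-\vartheta_0$. Integration by parts and Lemma~\ref{lem:moments} give $\E D=0$, $\E[D\,v^\top X]=1$ and
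\[
\E D^2=\E[v^\top\nabla^2U_{\vartheta_0}(X)v]\leqslant3\max_i\E X_i^2-\mu^2+\beta\leqslant K.
\]
This proves the error bound and, by the Cauchy--Schwarz inequality, $\I\geqslant1/K$. Finally, $\I\leqslant\E\|X\|_2^2\leqslant Kd$.
\end{proof}

Thus the SME never misses the Cram\'er--Rao bound by more than a factor $K^2d$. Below the threshold, it misses by a constant factor, and that factor can be removed in polynomial time.

\begin{theorem}[Efficient estimation below the threshold]\label{thm:easy}
Fix $\beta<\beta_c$. Every instance with $\|J\|\leqslant\beta$ satisfies $\I\leqslant1/(\beta_c-\beta)$. Moreover, there is a polynomial-time estimator $\tilde\vartheta$ with $\E(\tilde\vartheta-\hat\vartheta_{\ML})^2\leqslant n^{-2}$ on all these instances.
\end{theorem}

The proof combines the coupling argument of \citet{Dob} with Monte Carlo maximum likelihood and is given in Appendix~\ref{app:easy}.

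\subsection{Hiding the volume of a mode}

The lower bound starts from a set whose elements are easy to recognize but whose size stays hidden, even from an observer who receives uniform samples from it. The next two lemmas are proved in Appendices~\ref{app:set} and~\ref{app:encoding}.

\begin{lemma}[Sets of hidden size]\label{lem:set}
Under Assumption~\ref{ass}, there is a randomized polynomial-time algorithm that turns any $t\in[2^\lambda]$ into a \emph{key} $\kappa$. The key specifies a set $S_\kappa\subseteq\{0,1\}^p$ and a positive integer $Q\leqslant2^{p-\lambda}$, where $p$ and the length of $\kappa$ depend only on $\lambda$ and are polynomially bounded. The following holds.
\begin{enumerate}
\item Given $\kappa$, one can compute $Q$ and test membership in $S_\kappa$ in polynomial time.
\item $|S_\kappa|=tQ$.
\item Let $Z_1,\ldots,Z_r$ be independent and uniform on $S_\kappa$, with $r$ polynomially bounded. The laws of $(\kappa,Z_1,\ldots,Z_r)$ for any two choices of $t=t(\lambda)$ are indistinguishable.
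\end{enumerate}
\end{lemma}

We encode $S_\kappa$ and a reference set of known size as the ground states of a quadratic function. From now on, $t_0:=2^{\lambda-3}$.

\begin{lemma}[Quadratic encoding]\label{lem:encoding}
From $\kappa$ one can compute, in polynomial time, a multilinear polynomial $H_\kappa$ of degree at most two in $N$ variables with the following properties.
\begin{enumerate}
\item $N\geqslant\lambda$ depends only on $\lambda$, and the absolute values of the coefficients sum to $O(N)$.
\item On $\{\pm1\}^N$, the values of $H_\kappa$ are nonnegative integers.
\item The sets $\mathcal G_\pm:=\{s\in\{\pm1\}^N:H_\kappa(s)=0,\ s_1=\pm1\}$ are the images of $S_\kappa$ and $[t_0Q]$, respectively, under injections computable in polynomial time.
\end{enumerate}
\end{lemma}

Next, we replace each binary variable by a system with two sharply concentrated phases.

\begin{definition}[Block]
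A block is a probability measure $\omega$ on $\R^k$ together with a linear function $y:\R^k\to\R$. We require that $k$ is polynomially bounded, that $\omega$ is invariant under $x\mapsto-x$ and can be sampled in polynomial time up to negligible error, that $\omega(y=0)=0$, and that
\begin{equation}\label{eq:block}
\E_\omega\exp\big(N^8(|y|-1)^2\big)\leqslant2.
\end{equation}
\end{definition}

Given blocks $(\omega_j,y_j)$ for $j\in[N]$ on disjoint sets of coordinates, we write $y=(y_1,\ldots,y_N)$ and define
\begin{equation}\label{eq:coupled}
P^\kappa_\theta\;\propto\;\exp\big(-2NH_\kappa(y)+\theta y_1\big)\;\omega_1\otimes\cdots\otimes\omega_N,\qquad\theta\in[-1,1].
\end{equation}
We choose the key and the parameter at random. Let $\theta$ and $\eta$ be independent, each with density $\cos^2(\pi\,\cdot/2)$ on $[-1,1]$, and generate $\kappa$ from $t=\lceil t_0e^{2\eta}\rceil$. For $\lambda\geqslant4$, this $t$ lies in $[2^\lambda]$. Note that $\kappa$ is independent of $\theta$.

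\begin{proposition}[Computational Cram\'er--Rao bound]\label{prop:ccr}
Let Assumption~\ref{ass} hold and put $\tau^2:=\E_{\omega_1}(|y_1|-1)^2$.
\begin{enumerate}
\item For all large $\lambda$, every key $\kappa$ that can occur and every $\theta\in[-1,1]$, the Fisher information $\Var_{P^\kappa_\theta}[y_1]$ lies in $[1/20,2]$.
\item Let $n$ be polynomially bounded, and let $\hat\theta$ be computed by a randomized circuit of polynomial size from $\kappa$ and $n$ independent draws from $P^\kappa_\theta$. Then
\[
\E(\hat\theta-\theta)^2\geqslant\frac{1-o(1)}{n\tau^2+2\pi^2}.
\]
\end{enumerate}
\end{proposition}

The Fisher information is the full variance of $y_1$. A polynomial-time estimator can use only the part $\tau^2$ that comes from fluctuations within a mode.

\begin{proof}
\textbf{Step 1: Reduction to ground states.}
Let $s:=\sign(y)$ and $\Delta:=\|y-s\|_\infty$. Under the product of the blocks, $s$ is uniform and independent of $(|y_j|)_j$. Let $\omega_s$ be this product conditioned on $s$. By~\eqref{eq:block},
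\begin{equation}\label{eq:tail}
\textstyle\int\exp(N^8\Delta^2)\,d\omega_s\leqslant2N.
\end{equation}
The exponent in~\eqref{eq:coupled} equals $-2NH_\kappa(s)+\theta s_1+R_\theta$, where
\[
R_\theta:=-2N\big(H_\kappa(y)-H_\kappa(s)\big)+\theta(y_1-s_1)\qquad\text{satisfies}\qquad|R_\theta|\leqslant CN^2(\Delta+\Delta^2).
\]
On the event $\mathcal E:=\{\Delta\leqslant N^{-3}\}$, we have $|R_\theta|\leqslant C/N$. Outside $\mathcal E$, we have $(1+y_1^2)e^{|R_\theta|}\leqslant\exp(N^8\Delta^2/2)$ for large $N$. Hence~\eqref{eq:tail} gives, uniformly in $s$,
\begin{equation}\label{eq:weights}
\int_{\mathcal E^c}(1+y_1^2)e^{|R_\theta|}\,d\omega_s\leqslant2Ne^{-N^2/2},\qquad\int_{\mathcal E}e^{R_\theta}\,d\omega_s=1+O(1/N).
\end{equation}
Consider the unnormalized measure $\sum_s\exp(-2NH_\kappa(s)+\theta s_1+R_\theta)\,\omega_s$. Each zero of $H_\kappa$ contributes mass of order one, while all other $s$ together contribute $O(2^Ne^{-2N})$. Therefore, conditioning $P^\kappa_\theta$ on $\mathcal E\cap\{H_\kappa(s)=0\}$ changes the law in total variation, and the first two moments of $y_1$, by $O(e^{-N})$.

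Let $B^\kappa$ be the law obtained by choosing a fair sign, then a uniform $s$ in the corresponding set $\mathcal G_\pm$, and then a draw from $\omega_s$. For an \emph{arbitrary} key $\kappa$ and $\theta,\eta\in[-1,1]$, define
\begin{equation}\label{eq:surrogate}
\widetilde P^\kappa_{\theta,\eta}\;\propto\;\mathbf 1_{\mathcal E}\exp\big((\theta+\eta)s_1+R_\theta\big)\,B^\kappa.
\end{equation}
If $\kappa$ comes from $t=\lceil t_0e^{2\eta}\rceil$, then $|\mathcal G_+|/|\mathcal G_-|=t/t_0=e^{2\eta}(1+O(2^{-\lambda}))$. In this case, $P^\kappa_\theta$ and $\widetilde P^\kappa_{\theta,\eta}$ differ by $O(2^{-\lambda})$, again both in total variation and in the first two moments of $y_1$. By~\eqref{eq:weights}, the odds of $s_1=1$ under~\eqref{eq:surrogate} are $e^{2(\theta+\eta)}(1+o(1))$. Thus
\[
\Var_{P^\kappa_\theta}[y_1]=\cosh^{-2}(\theta+\eta)+o(1)
\]
uniformly. Since $\cosh^2(2)<15$, the first claim follows.

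\medskip\noindent
\textbf{Step 2: Exchanging the key.}
We may clip $\hat\theta$ to $[-1,1]$. By Step~1, drawing the data from $\widetilde P^\kappa_{\theta,\eta}$ instead of $P^\kappa_\theta$ changes the risk negligibly.

Fix $(\theta,\eta)$, and consider the following circuit with input $(\kappa,Z_1,\ldots,Z_{n\lambda})$, where the $Z_i$ are uniform on $S_\kappa$. Using Lemma~\ref{lem:encoding}, it turns each $Z_i$ into a draw from $B^\kappa$. To draw from $\omega_s$, it samples each block and flips its sign if necessary. It accepts each draw with probability
\[
\mathbf 1_{\mathcal E}\exp\big((\theta+\eta)s_1+R_\theta-3\big),
\]
which lies in $[e^{-6},1]$ on $\mathcal E$. Up to negligible error, this yields $n$ independent draws from $\widetilde P^\kappa_{\theta,\eta}$. The circuit computes $\hat\theta$ from them and outputs $1$ with probability $(\hat\theta-\theta)^2/4$.

This circuit has polynomial size and works for every key. By Lemma~\ref{lem:set}, the risk at $(\theta,\eta)$ changes negligibly if $\kappa$ is generated from $t_0$ rather than from $\lceil t_0e^{2\eta}\rceil$. The bound is uniform in $(\theta,\eta)$, since for each $\lambda$ a nearly worst pair can be built into the circuit. It therefore suffices to bound the risk when the data come from $\widetilde P^\kappa_{\theta,\eta}$ and $\kappa$ is independent of $(\theta,\eta)$.

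\medskip\noindent
\textbf{Step 3: A van Trees bound.}
Now $\eta$ is an ordinary nuisance parameter, and we argue as in \citet{GL}. Condition on $\kappa$ and on the randomness of the estimator. Let $\mathcal S$ be the result of applying $\partial_\theta-\partial_\eta$ to the joint log-density of $\theta$, $\eta$ and the data. The prior vanishes on the boundary of $[-1,1]^2$, so integration by parts gives $\E[(\hat\theta-\theta)\mathcal S]=1$.

Each of the two prior densities has Fisher information $\pi^2$. The term $(\theta+\eta)s_1$ in~\eqref{eq:surrogate} is annihilated by $\partial_\theta-\partial_\eta$. Hence each observation contributes to $\mathcal S$ only the centered version of $y_1-s_1$. By~\eqref{eq:weights}, the conditional law of an observation given $s$ has density at most $1+o(1)$ with respect to $\omega_s$. So this contribution has variance at most $(1+o(1))\tau^2$, and
\[
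\E\mathcal S^2\leqslant2\pi^2+(1+o(1))n\tau^2.
\]
The Cauchy--Schwarz inequality gives the second claim. The negligible errors are absorbed because $n\tau^2+2\pi^2$ is polynomially bounded.
\end{proof}

\subsection{The optimality of vanilla score matching}

It remains to realize~\eqref{eq:coupled} within the model~\ref{eq:dw}. This is where the threshold enters: a mean-field system of double wells has two phases as soon as $\beta>\beta_c$. The variance in the next lemma is the one from the conditional central limit theorem of \citet{ENR}. We give a direct proof in Appendix~\ref{app:cw}.

\begin{lemma}[Mean-field blocks]\label{lem:cw}
Let $\beta>\beta_c$. The equation $h=\beta\psi'(h)$ has a unique positive solution $h_*$, and
\begin{equation}\label{eq:V}
V:=\frac1{\psi''(h_*)}-\beta>0.
\end{equation}
Put $m_*:=h_*/\beta$ and $\bar x:=k^{-1}\sum_ix_i$. On $\R^k$, let
\[
\omega^{(k)}(dx)\propto\exp\Big(-\sum_iW(x_i)+\frac\beta k\sum_{i<j}x_ix_j\Big)dx.
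\]
Under $\omega^{(k)}$, the variable $\xi:=\sqrt k(|\bar x|-m_*)$ satisfies $\E e^{c\xi^2}\leqslant C$ for all $k$, and $\E\xi^2\to1/V$ as $k\to\infty$. Moreover, $\omega^{(k)}$ can be sampled up to negligible error in time polynomial in $k$ and $\lambda$.
\end{lemma}

We also need a finite-sample guarantee for the two efficient estimators. It is proved in Appendix~\ref{app:ddsme}.

\begin{lemma}[Error bound for MLE and DDSME]\label{lem:ddsme}
Consider an instance with $d\geqslant2$, $\|J\|\leqslant\beta+1$ and $0<I_-\leqslant\I\leqslant I_+$ on $\Theta$. If $T\geqslant3\log(dn)$, then the MLE and the DDSME have mean squared error at most $8(I_++C)/(nI_-^2)$.
\end{lemma}

\begin{theorem}[Computational--statistical gap above the threshold]\label{thm:hard}
Let Assumption~\ref{ass} hold, fix $\mu\geqslant0$ and $\beta>\beta_c$, and let $V$ be as in~\eqref{eq:V}. For every large $\lambda$, there are a dimension $d$ with $\lambda\leqslant d\leqslant\lambda^{O(1)}$, an interval $\Theta$, a random instance of~\ref{eq:dw} with parameter set $\Theta$ and $\|J\|\leqslant\beta+o(1)$, and an independent random parameter $\vartheta_0\in\Theta$, such that the following holds.
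\begin{enumerate}
\item For every realization of the instance and of $\vartheta_0$, every $n\geqslant1$ and every $T\geqslant3\log(dn)$,
\[
\E(\hat\vartheta_{\ML}-\vartheta_0)^2\leqslant\frac C{dn}\qquad\text{and}\qquad\E(\hat\vartheta_{\DDSM}-\vartheta_0)^2\leqslant\frac C{dn}.
\]
\item For every polynomially bounded $n=n(\lambda)$ and every polynomial-time estimator $\hat\vartheta$,
\[
\E(\hat\vartheta-\vartheta_0)^2\geqslant(1-o(1))\,\frac V{n+Cd}.
\]
Here the expectation also runs over the instance and $\vartheta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k_1:=N^{10}$ and $k_j:=N^9$ for $2\leqslant j\leqslant N$, so that $d:=\sum_jk_j\leqslant2k_1$. Let $\omega_j:=\omega^{(k_j)}$, and let $y_j$ be the average of the coordinates of the $j$th block divided by $m_*$. Then $N^8(|y_j|-1)^2\leqslant\xi^2/(Nm_*^2)$, where $\xi$ refers to that block. By Lemma~\ref{lem:cw} and Jensen's inequality, \eqref{eq:block} holds for large $N$. With $L:=m_*\sqrt{k_1}$, the same lemma gives
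\[
\tau^2=\frac{1+o(1)}{VL^2}.
\]

Let $v$ equal $k_1^{-1/2}$ on the first block and zero elsewhere, so that $v^\top x=Ly_1$. Put $\Theta:=[-1/L,1/L]$ and $\vartheta_0:=\theta/L$. Since $H_\kappa$ is multilinear and quadratic, the term $-2NH_\kappa(y)$ consists of a constant, a field, and interactions between different blocks. The entries of this field and the absolute row sums of these interactions are $O(N^2/N^9)$. Within a block, the row sums are at most $\beta$. Hence~\eqref{eq:coupled} is an instance of~\ref{eq:dw} with $\|J\|\leqslant\beta+o(1)$, and this instance is computable from $\kappa$ in polynomial time.

By the first part of Proposition~\ref{prop:ccr}, we have $L^2/20\leqslant\I\leqslant2L^2$ on $\Theta$. Since $L^2\geqslant cd$, Lemma~\ref{lem:ddsme} gives the first claim. The second part of Proposition~\ref{prop:ccr}, applied to $\hat\theta=L\hat\vartheta$, gives
\[
\E(\hat\vartheta-\vartheta_0)^2\geqslant\frac{1-o(1)}{L^2(n\tau^2+2\pi^2)}=(1-o(1))\frac V{n+2\pi^2VL^2}.
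\]
Since $L^2\leqslant Cd$, this is the second claim.
\end{proof}

\begin{remark}[Consequence for the DDSME]
For polynomial $n\geqslant d$, the two parts of Theorem~\ref{thm:hard} differ by a factor of order $d$. By the triangle inequality, the output of every polynomial-time algorithm is then at root mean squared distance at least $c/\sqrt n$ from the DDSME. This is at least $c\sqrt d$ times the DDSME's own error. The conclusion covers Monte Carlo approximations, learned approximations of the noised scores, and all choices of noise schedule.
\end{remark}

By Proposition~\ref{prop:sme}, the vanilla SME attains the lower bound up to a constant factor when $n\geqslant d$. For well-separated wells it also attains the constant.

\begin{corollary}[Optimality of the SME]\label{cor:optimal}
Let Assumption~\ref{ass} hold and fix $\beta,\varepsilon>0$. For every sufficiently large fixed $\mu$, we have $\beta>\beta_c$, and the following holds for the random instance and parameter of Theorem~\ref{thm:hard}. If $n$ is polynomially bounded, $n/d\to\infty$ and $\hat\vartheta$ is a polynomial-time estimator, then for all large $\lambda$,
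\[
\E(\hat\vartheta-\vartheta_0)^2\geqslant(1-\varepsilon)\frac{2\mu^2}n,\qquad\text{whereas}\qquad\E(\hat\vartheta_{\SM}-\vartheta_0)^2\leqslant(1+\varepsilon)\frac{2\mu^2}n.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:sme}. For the lower bound, we study $\nu_1$ as $\mu\to\infty$. On $x\geqslant0$, substitute $x=\mu+z/\mu$. Then $W(x)=z^2(1+z/(2\mu^2))^2$, which is at least $z^2/4$ and converges to $z^2$. The half-line $x<0$ has mass $O(e^{-\mu})$ and contributes $O(\mu^2e^{-\mu})$ to the second moment about $\mu$. By dominated convergence, $\mu^2\int(x-\mu)^2\,d\nu_1\to1/2$.

It follows that $\psi'(1)\to\infty$ and $\limsup2\mu^2\psi''(1)\leqslant1$. For large $\mu$, we thus have $1<\beta\psi'(1)\leqslant\beta/\beta_c$, which gives $\beta>\beta_c$ and $h_*>1$. By~\eqref{eq:ghs}, $V\geqslant1/\psi''(1)-\beta$, so $\liminf V/(2\mu^2)\geqslant1$. Now apply Theorem~\ref{thm:hard}.
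\end{proof}

In the double-well model, the gap is polynomial because the tilt also moves each mode slightly. With discrete spins and strong interactions, even this information disappears.

\begin{corollary}[Superpolynomial gap for Ising models]\label{cor:ising}
Let Assumption~\ref{ass} hold, and consider the Ising models $P^\kappa_\theta(s)\propto\exp(-2NH_\kappa(s)+\theta s_1)$ on $\{\pm1\}^N$, with $\kappa$ and $\theta$ drawn as in Proposition~\ref{prop:ccr}. For large $\lambda$, the MLE has mean squared error at most $C/n$. In contrast, for polynomial-time algorithms that receive $H_\kappa$ and polynomially many observations, the following holds.
\begin{enumerate}
\item Every estimator of $\theta$ has mean squared error at least $1/(2\pi^2)-o(1)$.
\item There is an absolute constant $\varepsilon>0$ such that every algorithm fails at the following task for all large $\lambda$: with probability at least $1-\varepsilon$, output a circuit computing an energy $\widehat U$ whose law $\widehat P\propto e^{-\widehat U}$ is within $\varepsilon$ of $P^\kappa_\theta$ in total variation.
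\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:ccr} with every block uniform on $\{\pm1\}$ and $y$ the identity, so that $\tau=0$. This gives the first item. The bound for the MLE follows from~\eqref{eq:convex} below with $\Xi=0$.

For the second item, suppose an algorithm succeeds. Among $\lambda$ fresh observations, let $s^\pm$ be the first with $s_1=\pm1$. Both signs have probability bounded away from zero. Except with negligible probability, $s^+$ and $s^-$ exist and are zeros of $H_\kappa$, so $P^\kappa_\theta(s^+)/P^\kappa_\theta(s^-)=e^{2\theta}$. By Markov's inequality, $|\widehat P/P^\kappa_\theta-1|\leqslant\sqrt\varepsilon$ at both points with probability $1-O(\sqrt\varepsilon)$. Hence $(\widehat U(s^-)-\widehat U(s^+))/2$, clipped to $[-1,1]$, has mean squared error $O(\sqrt\varepsilon)$. For small $\varepsilon$, this contradicts the first item.
\end{proof}

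\section{Discussion}\label{sec:discussion}

The statistical advantage of diffusion-based denoising over vanilla score matching can be as large as the dimension in the double-well model. In the worst case, however, no polynomial-time method can realize it. Below $\beta_c$, full efficiency is feasible, but the advantage is only a constant factor. Above $\beta_c$, the advantage reaches order $d$, and there are instances on which it is out of computational reach. On those instances, the information that score matching ignores, namely the frequencies of the modes, cannot be used by any feasible estimator.

These are worst-case statements. They are compatible with good performance of the DDSME on structured models whose noised scores can be computed, such as Gaussian mixtures. Our lower bounds concern classical computation, since quantum algorithms break Assumption~\ref{ass}. We have not treated the critical value $\beta=\beta_c$. Our instances also let each coordinate interact weakly with many others, and it remains open where the transition lies for interactions of bounded degree.

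\appendix

\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Let $M:=\max_i(\E X_i^4)^{1/2}$. Integration by parts in the $i$th coordinate gives
\[
\E X_i^4=1+\mu^2\E X_i^2+\sum_jA_{ij}\E[X_iX_j]+g_i\E X_i\leqslant1+(\mu^2+\|A\|)M+\|g\|_\infty\sqrt M.
\]
If $M\geqslant1$, take the maximum over $i$ and divide by $M$. If $M<1$, the claim is trivial.\qed

\subsection{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

Consider the Gibbs sampler that picks a uniform $i\in[d]$ and redraws $x_i$ from $\nu_h$ with $h=(Jx+b+\vartheta v)_i$. The laws $\nu_h$ increase stochastically in $h$. Under the quantile coupling, draws from $\nu_h$ and $\nu_{h'}$ therefore have expected distance $|\psi'(h)-\psi'(h')|\leqslant|h-h'|/\beta_c$.

Couple two samplers with parameters $\vartheta$ and $\vartheta'$ in this way. Let $D_l\in\R^d$ be the vector of expected absolute coordinate differences after $l$ steps. Then
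\begin{equation}\label{eq:contract}
\|D_{l+1}\|_2\leqslant\Big(1-\frac{1-\beta/\beta_c}d\Big)\|D_l\|_2+\frac{|\vartheta-\vartheta'|}{d\beta_c}.
\end{equation}
Let $F(\vartheta):=\E_\vartheta[v^\top X]$, so that $F'=\I$. Starting both samplers in equilibrium and letting $l\to\infty$ gives $|F(\vartheta)-F(\vartheta')|\leqslant|\vartheta-\vartheta'|/(\beta_c-\beta)$. This proves the first claim.

Next take $\vartheta'=\vartheta$, and start one sampler at zero and the other in equilibrium. Then $\|D_0\|_2\leqslant C\sqrt d$ by Lemma~\ref{lem:moments}. By~\eqref{eq:contract} and the bound on $\I$, averaging $v^\top x$ over independent runs from zero estimates $F(\vartheta)$ with any inverse-polynomial expected absolute error in polynomial time. We can thus compute estimates $\widehat F$ on a grid in $\Theta$ of mesh $\gamma:=c/n^2$ such that $\E\max|\widehat F-F|\leqslant\gamma$.

Let $\overline F$ be the sample mean of $v^\top X$, and let $\tilde\vartheta$ minimize $|\widehat F-\overline F|$ over the grid. The point $F(\hat\vartheta_{\ML})$ is the projection of $\overline F$ onto the interval $F(\Theta)$, so
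\[
|F(\vartheta)-\overline F|=|F(\vartheta)-F(\hat\vartheta_{\ML})|+|F(\hat\vartheta_{\ML})-\overline F|\qquad\text{for all }\vartheta\in\Theta.
\]
Comparing $\tilde\vartheta$ with the grid point nearest to $\hat\vartheta_{\ML}$ gives $\E|F(\tilde\vartheta)-F(\hat\vartheta_{\ML})|\leqslant C\gamma$. Since $F'\geqslant1/K$ and $\Theta\subseteq[-1,1]$, we get $\E(\tilde\vartheta-\hat\vartheta_{\ML})^2\leqslant2KC\gamma$. This is at most $n^{-2}$ for small $c$.\qed

\subsection{Proof of Lemma~\ref{lem:set}}\label{app:set}

All vectors in this proof lie in $\F_q^2$. An unprimed vector $x$ is stored as $(g_1^{x_1},g_1^{x_2})$, and a primed vector is stored in the same way with $g_2$. From stored vectors, one can form linear combinations with known coefficients within each group. Using $\mathsf e$, one can also test equality between sums of matrices of the form $x\,x'^\top$.

\medskip\noindent
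\textbf{Step 1: The key and the set.}
Generate the groups. Draw $(\alpha,\zeta,\delta)$ as in Assumption~\ref{ass}, and put $a:=(1,\alpha)^\top$ and $u:=(\zeta,\alpha\zeta+\delta)^\top$. Define $a',u'$ in the same way from an independent triple $(\alpha',\zeta',\delta')$. Both $(a,u)$ and $(a',u')$ are bases. Draw $r_0\in\F_q$ uniformly and put $c_0:=(t-1)u+r_0a$. The key consists of the groups and the stored vectors $a,u,a',u',c_0$.

Let $w_i=w_{\lambda+i}:=2^{i-1}$ for $i\in[\lambda]$. The set $S_\kappa$ consists of the stored tuples $(c_i,c_i',p_i,p_i',\tilde p_i,\tilde p_i')_{i\in[2\lambda]}$ that satisfy
\begin{align}
c_i(u'-c_i')^\top&=a\,p_i'^\top+p_i\,a'^\top\qquad\text{for all }i,\label{eq:v1}\\
(u-c_i)\,c_i'^\top&=a\,\tilde p_i'^\top+\tilde p_i\,a'^\top\qquad\text{for all }i,\label{eq:v2}\\
\textstyle\sum_iw_ic_i&=c_0.\label{eq:v3}
\end{align}
These conditions can be tested in polynomial time. Put $Q:=q^{8\lambda-1}$. A tuple has $24\lambda$ group elements, so its bit length $p$ satisfies $2^p\geqslant q^{24\lambda}\geqslant2^\lambda Q$.

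\medskip\noindent
\textbf{Step 2: Counting.}
The linear map $(x,x')\mapsto a\,x'^\top+x\,a'^\top$ has the one-dimensional kernel $\{(-\rho a,\rho a'):\rho\in\F_q\}$. Its image is spanned by $aa'^\top$, $au'^\top$ and $ua'^\top$, and $uu'^\top$ completes these matrices to a basis.

Write uniquely $c_i=m_iu+r_ia$ and $c_i'=m_i'u'+r_i'a'$. Then~\eqref{eq:v1} is solvable if and only if $m_i(1-m_i')=0$, and~\eqref{eq:v2} is solvable if and only if $(1-m_i)m_i'=0$. Both conditions hold exactly when $m_i=m_i'\in\{0,1\}$, and each equation then has $q$ solutions.

Condition~\eqref{eq:v3} says that $\sum_iw_im_i=t-1$ and $\sum_iw_ir_i=r_0$ in $\F_q$. Since $q>2^{\lambda+1}$, the first equation states that two $\lambda$-bit nonnegative integers add up to $t-1$. It has exactly $t$ solutions. The second has $q^{2\lambda-1}$ solutions, and the $r_i'$ are free. Therefore,
\[
|S_\kappa|=t\cdot q^{2\lambda-1}\cdot q^{2\lambda}\cdot q^{4\lambda}=tQ.
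\]

\medskip\noindent
\textbf{Step 3: Sampling.}
Choose $(m_i)$ and $(r_i)$ uniformly among the solutions just described, and choose all $r_i',\rho_i,\tilde\rho_i\in\F_q$ uniformly. Put
\begin{align*}
c_i&:=m_iu+r_ia,&p_i&:=-m_ir_i'u-\rho_ia,&\tilde p_i&:=(1-m_i)r_i'u-\tilde\rho_ia,\\
c_i'&:=m_iu'+r_i'a',&p_i'&:=r_i(u'-c_i')+\rho_ia',&\tilde p_i'&:=-r_ic_i'+\tilde\rho_ia'.
\end{align*}
Using $m_i(1-m_i)=0$, one checks that~\eqref{eq:v1}--\eqref{eq:v3} hold. By Step~2, each element of $S_\kappa$ arises from exactly one choice, so the output is uniform on $S_\kappa$. The procedure needs only $t$, $r_0$ and the stored vectors $a,u,a',u'$.

\medskip\noindent
\textbf{Step 4: Hiding.}
Generate $c_0$ as in Step~1 and $Z_1,\ldots,Z_r$ by independent runs of Step~3. This is a polynomial-time computation on $t$ and the stored vectors $a,u,a',u'$. By Assumption~\ref{ass}, applied once in each group, the law of $(\kappa,Z_1,\ldots,Z_r)$ is indistinguishable from the law produced by the same computation with $\delta=\delta'=0$. It suffices to show that the latter law does not depend on $t$.

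If $\delta=\delta'=0$, then $u=\zeta a$ and $u'=\zeta'a'$. Given these four vectors, $c_0$ is uniform on the line $\F_qa$. Now condition on the key, on $r_0$ and on the bits $m_i$ of one run. Then $(c_i)$ is uniform among the tuples on the line $\F_qa$ that satisfy~\eqref{eq:v3}, and the $c_i'$ are independent and uniform on $\F_qa'$. The kernel in Step~2 is unchanged, because $a$ and $a'$ are nonzero. So, given all $c_i$ and $c_i'$, the remaining vectors are uniform among the solutions of~\eqref{eq:v1} and~\eqref{eq:v2}. Hence, given the key, the runs are independent with a law that depends on the key alone.\qed

\subsection{Proof of Lemma~\ref{lem:encoding}}\label{app:encoding}

Consider a polynomial-size circuit of AND and NOT gates whose inputs are a bit $x_1$, a string $z\in\{0,1\}^p$ and a key. It accepts if $x_1=1$ and $z\in S_\kappa$, or if $x_1=0$ and $z$ encodes an integer in $[t_0Q]$. Introduce one $\{0,1\}$-valued variable for each input bit and each gate, starting with $x_1$, and let $N$ be their number.

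To an AND gate with inputs $x,x'$ and output $x''$, assign the standard penalty $xx'-2(x+x')x''+3x''$. To a NOT gate with input $x$ and output $x'$, assign $(x+x'-1)^2$. Fix the key bits to $\kappa$ and the output to $1$ by penalties of the form $x$ or $1-x$. Each penalty is a nonnegative integer and vanishes exactly when its constraint holds.

Let $H_\kappa$ be the sum of the penalties, made multilinear using $x^2=x$ and rewritten in the variables $s_j=2x_j-1$. There are $O(N)$ penalties, each with bounded coefficients. Every accepted input extends to exactly one zero of $H_\kappa$, found by evaluating the circuit, and all zeros arise in this way.\qed

\subsection{Proof of Lemma~\ref{lem:cw}}\label{app:cw}

\textbf{Step 1: The free energy.}
Let $G(h):=h^2/(2\beta)-\psi(h)$, an even function. By~\eqref{eq:ghs}, $G'$ is convex on $[0,\infty)$. Also $G'(0)=0$ and $G''(0)=1/\beta-1/\beta_c<0$. The identity in Appendix~\ref{app:moments}, applied to $\nu_h$, gives $\psi'(h)=O(h^{1/3})$ as $h\to\infty$. Thus $G'$ has exactly one positive zero $h_*$, and $G''(h_*)>0$. This is~\eqref{eq:V}.

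The ratio $(G(h)-G(h_*))/(h-h_*)^2$ extends to a positive continuous function on $[0,\infty)$ with limit $1/(2\beta)$ at infinity. Hence
\begin{equation}\label{eq:G}
c(|h|-h_*)^2\leqslant G(h)-G(h_*)\leqslant C(|h|-h_*)^2\qquad\text{for all }h\in\R.
\end{equation}

\medskip\noindent
\textbf{Step 2: An auxiliary field.}
We first study $\bar\omega(dx)\propto\exp(-\sum_iW(x_i)+\beta k\bar x^2/2)\,dx$. Let $x\sim\bar\omega$ and $h:=\beta\bar x+\sqrt{\beta/k}\,Z$, with $Z$ an independent standard Gaussian. The joint density of $(x,h)$ is proportional to
\[
\exp\Big(-\frac{kh^2}{2\beta}+\sum_i\big(hx_i-W(x_i)\big)\Big).
\]
So $h$ has density proportional to $e^{-kG}$, and given $h$, the coordinates are independent with law $\nu_h$. By~\eqref{eq:G} and dominated convergence, $\Gamma:=\sqrt k(|h|-h_*)$ satisfies $\E e^{c\Gamma^2}\leqslant C$ and $\E\Gamma^2\to1/G''(h_*)$. Since $\beta|\xi|\leqslant|\Gamma|+\sqrt\beta|Z|$, we also have $\E e^{c\xi^2}\leqslant C$.

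With probability tending to one, $h$ and $\bar x$ have the same sign, and then $\Gamma=\beta\xi+\sqrt\beta\sign(\bar x)Z$. The variable $\sign(\bar x)Z$ is standard Gaussian and independent of $x$. By uniform integrability, $\beta^2\E\xi^2+\beta\to1/G''(h_*)$. As $G''(h_*)=1/\beta-\psi''(h_*)$, this means that $\E\xi^2\to1/V$ under $\bar\omega$.

\medskip\noindent
\textbf{Step 3: Removing the diagonal.}
We have $\omega^{(k)}\propto\exp(-\beta\|x\|_2^2/(2k))\,\bar\omega$. This factor is at most one. It converges in probability under $\bar\omega$ to a positive constant, because $|h|\to h_*$ in probability and the coordinates are i.i.d.\ given $h$. So $d\omega^{(k)}/d\bar\omega$ is uniformly bounded and tends to one in probability. Both statements about $\xi$ therefore carry over to $\omega^{(k)}$.

\medskip\noindent
\textbf{Step 4: Sampling.}
The function $\psi$ can be evaluated to polynomially many digits in polynomial time, by truncating the integral and expanding the integrand in a power series. Draw $h$ uniformly from $[-\lambda,\lambda]$ and accept it with probability $e^{-k(G(h)-G(h_*))}$. By~\eqref{eq:G}, the omitted mass is negligible and the acceptance rate is at least $c/(\lambda\sqrt k)$. Draw the coordinates from $\nu_h$ in the same way, by rejection from a uniform law on an interval of polynomial length. Finally, accept $x$ with probability $\exp(-\beta\|x\|_2^2/(2k))$. By Step~3, this last acceptance rate is bounded away from zero.\qed

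\subsection{Proof of Lemma~\ref{lem:ddsme}}\label{app:ddsme}

Let $\mathcal L$ be the sample average of $m_{\ML}$. Then $\mathcal L''=\I\geqslant I_-$ and $\E\mathcal L'(\vartheta_0)^2\leqslant I_+/n$. By~\eqref{eq:identity}, the DDSME minimizes $\mathcal L+\mathcal R$, where
\[
\mathcal R(\vartheta):=\frac1n\sum_{l=1}^n\E[\log f_{\vartheta,T}(X_T)\mid X_0=X^{(l)}].
\]
Put $\Xi:=\sup_\Theta|\mathcal R'|$ for the DDSME and $\Xi:=0$ for the MLE. Comparing the objective at the estimator and at $\vartheta_0$ gives $\frac12I_-|\hat\vartheta-\vartheta_0|\leqslant|\mathcal L'(\vartheta_0)|+\Xi$. Hence
\begin{equation}\label{eq:convex}
\E(\hat\vartheta-\vartheta_0)^2\leqslant\frac8{I_-^2}\Big(\frac{I_+}n+\E\Xi^2\Big).
\end{equation}

It remains to bound $\E\Xi^2$ for the DDSME. We have
\[
\partial_\vartheta\log f_{\vartheta,T}(z)=\E_\vartheta[v^\top X_0\mid X_T=z]-\E_\vartheta[v^\top X_0]=\int_0^1\Cov_r\big(v^\top X,g(X)\big)\,dr,
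\]
where $g(x):=(e^{-T}z^\top x-e^{-2T}\|x\|_2^2/2)/\sigma_T^2$ and $\Cov_r$ refers to the density proportional to $f_\vartheta e^{rg}$. Since $T\geqslant1$, Lemma~\ref{lem:moments} gives $(\E_r\|X\|_2^4)^{1/2}\leqslant Cd(1+\|z\|_2)$ for all $r\in[0,1]$. By the Cauchy--Schwarz inequality,
\[
|\partial_\vartheta\log f_{\vartheta,T}(z)|\leqslant Ce^{-T}d^{3/2}(1+\|z\|_2)^2.
\]
Lemma~\ref{lem:moments} also gives $\E(1+\|X_T\|_2)^4\leqslant Cd^2$. By Jensen's inequality, $\E\Xi^2\leqslant Ce^{-2T}d^5\leqslant C/n$.\qed

\end{document}
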